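# NEWTON'S METHOD FOR NORMALIZED EQUILIBRIA WITHOUT THE CONSTANT RANK CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized Nash games with shared convex constraints through the fixed point equation $F(x):=y_\alpha(x)-x=0$ of von Heusinger, Kanzow and Fukushima. Their Newton method converges fast to a normalized equilibrium $x^*$ under the constant rank constraint qualification and a second-order condition. We replace the constraint qualification by the requirement that the subproblem defining $y_\alpha(x)$ have Lagrange multipliers for $x$ near $x^*$; without this, the method is not defined. We add $\|F(x)\|$ times the identity to one matrix in the computable generalized Jacobian. Under a weaker second-order condition, the resulting method converges locally superlinearly for $C^2$ data, and quadratically if the second derivatives are Lipschitz continuous. Under the original second-order condition, the unmodified method remains superlinear for analytic constraints, but may converge only linearly for $C^\infty$ constraints with a Slater point. If the linear system is replaced by a sign-constrained linear least squares problem, the second-order condition can be reduced to the local error bound $\|x-x^*\|\le c\|F(x)\|$. This bound is necessary for any iteration that contracts to $x^*$ with steps of size $O(\|F(x)\|)$, and it can hold when all multipliers are critical.

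**Key Words:** Generalized Nash equilibrium problem; Normalized equilibrium; Nonsmooth Newton method; Stabilized generalized Jacobian; Error bound; Critical multiplier; Local quadratic convergence

## 1 Introduction

In a *generalized Nash equilibrium problem* (GNEP) with shared constraints, each of $N$ players chooses one block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x\in\mathbb R^n$. Given the remaining blocks $x^{-\nu}$, player $\nu$ solves

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X:=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\}.$$

Among the equilibria of such a game, Rosen [19] singled out the *normalized* ones. In the case of equal weights, considered here, all players attach the same multipliers to the constraints.

Von Heusinger, Kanzow and Fukushima [12] compute normalized equilibria as zeros of $F(x)=y_\alpha(x)-x$, where $y_\alpha(x)$ solves a strongly convex program over $X$. Their Newton method uses a computable generalized Jacobian modelled on that of Sun, Fukushima and Qi [21]. Their main result [12, Theorem 4.5] gives local superlinear or quadratic convergence under the constant rank constraint qualification (CRCQ) and a second-order condition. The globalization in [7] rests on this local theory. The CRCQ makes $y_\alpha$ piecewise smooth, and it is also assumed in the more recent semismoothness analysis of such constraint systems in [11, Section 3.2]. For nonlinear constraints it is restrictive: it fails when two constraint surfaces are tangent at the solution and have different curvatures.

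The aim of this paper is to remove the CRCQ. In its place we assume only that the program defining $y_\alpha(x)$ has multipliers for $x$ near the equilibrium $x^*$. We prove three results under this assumption.

- After one term is added to the formula for the Jacobian, the conclusions of [12, Theorem 4.5] hold under a weaker second-order condition (Theorem 4.5). The work per iteration is unchanged. The map $y_\alpha$ need not be semismooth.
- Under the second-order condition of [12], the error of the unmodified step is governed by the distance from $x^*$ to a certain tangent space. The unmodified method is superlinear if the $g_i$ are analytic (Theorem 4.6). This can fail for $C^\infty$ constraints, and the quadratic estimate can fail for polynomial constraints.
- A variant with one evaluation of $y_\alpha$ and one sign-constrained linear least squares problem per iteration has the rates of [12, Theorem 4.5] under the error bound $\|x-x^*\|\le c\|F(x)\|$, with no second-order condition (Theorem 5.3).

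Other Newton-type methods dispense with the CRCQ at a different price. Stabilized SQP and its variational extension [22, 9], rank identification methods [14], and the LP-Newton and Levenberg–Marquardt methods [10] work on the Karush-Kuhn-Tucker (KKT) system. Their hypotheses imply a primal-dual error bound, which at an isolated equilibrium requires a noncritical multiplier, and they must be started near such a multiplier. The method in [6] likewise assumes a semistable KKT pair. Several of these results do not need our assumption on multipliers, so ours do not contain them. However, none of them applies to Example 6.3, which is covered by Theorem 5.3. Josephy–Newton methods [3, 23] solve a variational inequality over $X$ in each step. The bundle method in [4] needs no nonsingularity, but assumes a generalized derivative with a semismoothness-type property and uses up to $n$ evaluations per step.

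We borrow several ideas. The added term is that of Wright's stabilized SQP method [22]; what is new here is that it yields a second-order approximation of the solution map $y_\alpha$ without any rank condition. Our bound on the multipliers is related to Li's work on differentiable convex inequalities [17]. The analytic case uses the classical curve selection argument, in the spirit of [2]. Section 5 uses active set identification [8] and a linearized rank condition akin to deflation [16].

Section 2 describes the fixed point formulation and its multipliers. The stabilized Jacobian is analyzed in Section 3 and used for Newton's method in Section 4. Section 5 treats the least squares variant. Examples follow in Section 6 and closing remarks in Section 7.

As to notation, norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The matrix $\nabla g_J(y)$ has the columns $\nabla g_i(y)$, $i\in J$, and terms indexed by an empty set are omitted. We write $\operatorname{supp}(\lambda):=\{i\mid\lambda_i\ne0\}$. Vectors are *positively independent* if no nontrivial nonnegative combination of them vanishes. All convergence rates are Q-rates.

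## 2 The Fixed Point Formulation and Its Multipliers

The following standing assumption is the same as in [12].

**Assumption 2.1** *The functions $\theta_\nu$ and $g_i$ are twice continuously differentiable on $\mathbb R^n$. Each $g_i$ is convex, each $\theta_\nu$ is convex in $x^\nu$, and $X\neq\emptyset$.*

Let $\Theta(x):=(\nabla_{x^\nu}\theta_\nu(x))_{\nu=1}^N$. A point $x^*$ is a *normalized equilibrium* (NoE) if some $\lambda\in\mathbb R^m$ satisfies

$$\Theta(x^*)+\nabla g(x^*)\lambda=0,\quad \lambda\ge0,\quad g(x^*)\le0,\quad \lambda^Tg(x^*)=0 .$$

Fix $\alpha>0$. For $x\in\mathbb R^n$ define

$$\psi(x,y):=\sum_{\nu=1}^N\theta_\nu(y^\nu,x^{-\nu})+\frac\alpha2\|y-x\|^2,\qquad y_\alpha(x):=\operatorname*{argmin}_{y\in X}\psi(x,y),$$

and $F(x):=y_\alpha(x)-x$. With $y=y_\alpha(x)$, put

$$\begin{aligned}
I_0(x)&:=\{i\mid g_i(y)=0\},\\
\mathcal M(x)&:=\{\lambda\ge0\mid \operatorname{supp}(\lambda)\subseteq I_0(x),\ \nabla_y\psi(x,y)+\nabla g(y)\lambda=0\}.
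\end{aligned}$$

Since $\nabla_y\psi(x,x)=\Theta(x)$, a point $x$ is a NoE exactly when $F(x)=0$ and $\mathcal M(x)\ne\emptyset$.

Let $\mathcal B(x)$ consist of the sets $J\subseteq I_0(x)$ such that $\nabla g_J(y)$ has full column rank and $J$ contains the support of some element of $\mathcal M(x)$. This element is unique, and we denote it by $\lambda^J(x)$. If $\mathcal M(x)\ne\emptyset$, then the support of any vertex of $\mathcal M(x)$ belongs to $\mathcal B(x)$. A member of $\mathcal B(x)$ can therefore be found by linear programming [12, Lemma 5.1].

Our substitute for the CRCQ at a NoE $x^*$ is the following.

**Assumption 2.2** *We have $\mathcal M(x)\ne\emptyset$ for all $x$ in a neighbourhood of $x^*$.*

This follows from the CRCQ at $x^*$, from Slater's condition, and from any other constraint qualification that holds at all feasible points near $x^*$. The method of [12] selects some $J\in\mathcal B(x)$ at each iterate. It is thus defined on a neighbourhood of $x^*$ only if Assumption 2.2 holds.

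The results in the rest of this section and in Section 3 need Assumption 2.1 only.

**Lemma 2.3** *The function $y_\alpha$ is locally Lipschitz continuous.*

**Proof.** Let $y=y_\alpha(x)$ and $y'=y_\alpha(x')$. Strong convexity and the optimality of $y$ and $y'$ over $X$ give

$$\alpha\|y-y'\|^2\le\big(\nabla_y\psi(x,y)-\nabla_y\psi(x,y')\big)^T(y-y')\le\big(\nabla_y\psi(x',y')-\nabla_y\psi(x,y')\big)^T(y-y').$$

Hence $\alpha\|y-y'\|\le\|\nabla_y\psi(x',y')-\nabla_y\psi(x,y')\|$. For fixed $x'$, this shows continuity at $x'$. So $y_\alpha$ is locally bounded, and the claim follows because $\nabla_y\psi$ is continuously differentiable. □

Without the CRCQ, gradients that are linearly independent at $y_\alpha(x)$ may become dependent in the limit. By convexity, however, they remain positively independent, and this suffices to control the multipliers.

**Lemma 2.4** *Let $\bar x\in\mathbb R^n$ and $\bar y:=y_\alpha(\bar x)$. There is a constant $c$ such that the following statements hold for all $x$ near $\bar x$, all $J\in\mathcal B(x)$ and $\lambda:=\lambda^J(x)$:*

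*(a) $J\subseteq I_0(\bar x)$, and the vectors $\nabla g_i(\bar y)$, $i\in J$, are positively independent;*

*(b) $\|\lambda\|\le c$;*

*(c) some $\bar\lambda\in\mathcal M(\bar x)$ satisfies $\operatorname{supp}(\bar\lambda)\subseteq J$ and $\|\lambda-\bar\lambda\|\le c\|x-\bar x\|$.*

**Proof.** Write $y=y_\alpha(x)$.

(a) By continuity, $J\subseteq I_0(x)\subseteq I_0(\bar x)$. Suppose that $\nabla g_J(\bar y)\beta=0$ with $\beta\ge0$. Then $\bar y$ minimizes the convex function $\beta^Tg_J$ over $\mathbb R^n$, with value zero. Since $g_J(y)=0$, the point $y$ is also a minimizer. Hence $\nabla g_J(y)\beta=0$, and so $\beta=0$.

(b) By (a) and compactness, there is $\gamma>0$ with $\|\nabla g_J(\bar y)\beta\|\ge2\gamma\|\beta\|$ for all $\beta\ge0$. One $\gamma$ serves for all the finitely many sets $J$. For $x$ near $\bar x$ we get $\gamma\|\lambda\|\le\|\nabla g_J(y)\lambda_J\|=\|\nabla_y\psi(x,y)\|$, which is bounded.

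(c) By (b) and Lemma 2.3,

$$\nabla_y\psi(\bar x,\bar y)+\nabla g_J(\bar y)\lambda_J=O(\|x-\bar x\|).\tag{1}$$

The cones generated by the columns of the matrices $\nabla g_J(\bar y)$ are closed and finite in number. Those not containing $-\nabla_y\psi(\bar x,\bar y)$ are at a positive distance from this vector. For $x$ near $\bar x$, (1) therefore shows that the system

$$\nabla_y\psi(\bar x,\bar y)+\nabla g_J(\bar y)\beta=0,\qquad\beta\ge0$$

is solvable. By Hoffman's lemma [13], the distance to the solution set of a fixed solvable linear system is at most a constant times the residual. Applying this to $\lambda_J$ and using (1) gives $\bar\lambda$. □

## 3 The Stabilized Generalized Jacobian

Let $y=y_\alpha(x)$, $J\in\mathcal B(x)$ and $\lambda=\lambda^J(x)$. As in [12], set

$$A:=-\nabla^2_{yx}\psi(x,y),\qquad C:=\nabla^2_{yy}\psi(x,y)+\sum_{i\in J}\lambda_i\nabla^2g_i(y),\qquad D:=\nabla g_J(y),$$

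where $\nabla^2_{yx}\psi$ is the Jacobian of $\nabla_y\psi$ with respect to $x$. Note that $C\succeq\alpha I$. For $\sigma\ge0$ define

$$S_\sigma:=\sigma I+D^TC^{-1}D,\qquad P_\sigma:=C^{-1}-C^{-1}DS_\sigma^{-1}D^TC^{-1},\qquad V_\sigma(x;J):=P_\sigma A .$$

The matrices $V_0(x;J)$, $J\in\mathcal B(x)$, form the computable generalized Jacobian of [12]. For $\sigma>0$, we call the set of matrices $V_\sigma(x;J)$ the *stabilized generalized Jacobian*.

Block elimination shows that the system

$$Cw+D\eta=b,\qquad D^Tw-\sigma\eta=b'\tag{2}$$

has a unique solution $(w,\eta)$, with

$$w=P_\sigma b+C^{-1}DS_\sigma^{-1}b'.\tag{3}$$

If $b'=0$, then $w^TCw+\sigma\|\eta\|^2=w^Tb$. Consequently,

$$\|P_\sigma\|\le1/\alpha,\qquad\text{and}\qquad\sigma\|\eta\|^2\le\|b\|^2/\alpha\ \text{ if } b'=0.\tag{4}$$

Now fix $\bar x$, let $\bar y=y_\alpha(\bar x)$, and write

$$d:=x-\bar x,\qquad u:=y-\bar y,\qquad\delta:=\|d\|.$$

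Let $\ell$ be a Lipschitz constant of $y_\alpha$ near $\bar x$. Define $\omega(t)$ as $t$ plus the largest oscillation of a second partial derivative of $\psi,g_1,\dots,g_m$ on the set $\{(x,y)\mid\|x-\bar x\|\le t,\ \|y-\bar y\|\le\ell t\}$. Then $\omega(t)\to0$ as $t\to0$, and $\omega(t)=O(t)$ if the second derivatives of the data are locally Lipschitz continuous.

From now on, the constants in $O(\cdot)$ are independent of $x$ near $\bar x$, of $J\in\mathcal B(x)$, and of $\sigma$. By Lemma 2.4 (b), the matrices $A$, $C$ and $D$ are bounded.

**Lemma 3.1** *Let $\bar\lambda$ be as in Lemma 2.4 (c) and $\xi:=\lambda_J-\bar\lambda_J$. Then*

$$Cu+D\xi=Ad+r,\qquad r=O(\delta\omega(\delta)),\qquad D^Tu=O(\delta^2),\qquad\xi=O(\delta).\tag{5}$$

**Proof.** Lemmas 2.3 and 2.4 give $u=O(\delta)$ and $\xi=O(\delta)$. Subtracting the stationarity equations for $\lambda$ and $\bar\lambda$, we get

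$$\big[\nabla_y\psi(x,y)-\nabla_y\psi(\bar x,\bar y)\big]+\sum_{i\in J}\bar\lambda_i\big[\nabla g_i(y)-\nabla g_i(\bar y)\big]+D\xi=0 .$$

Up to errors $O(\delta\omega(\delta))$, the first bracket equals $-Ad+\nabla^2_{yy}\psi(x,y)u$ and the others equal $\nabla^2g_i(y)u$. Replacing $\bar\lambda_i$ by $\lambda_i$ in the sum costs $O(\delta^2)$. This proves the first two relations. The third follows from Taylor's formula and $g_J(y)=g_J(\bar y)=0$. □

The next estimate takes over the role that piecewise smoothness has in [12].

**Theorem 3.2** *For all $x$ near $\bar x$, all $J\in\mathcal B(x)$ and all $\sigma>0$,*

$$y_\alpha(x)-y_\alpha(\bar x)-V_\sigma(x;J)(x-\bar x)=O\Big(\delta\big(\omega(\delta)+\sigma+\delta^2/\sigma\big)\Big).$$

**Proof.** By (5), the pair $(u,\xi)$ solves (2) with $b=Ad+r$ and $b'=D^Tu-\sigma\xi=O(\delta^2+\sigma\delta)$. Hence (3) gives

$$u-V_\sigma d=P_\sigma r+C^{-1/2}E(\sigma I+E^TE)^{-1}b',\qquad E:=C^{-1/2}D.$$

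The first term on the right is $O(\delta\omega(\delta))$ by (4).

The singular values of $D$ differ by $O(\delta)$ from those of $\nabla g_J(\bar y)$, and the eigenvalues of $C$ lie in a fixed compact subset of $(0,\infty)$. So each singular value $s$ of $E$ is either bounded below by a positive constant or is $O(\delta)$. It follows that

$$\|E(\sigma I+E^TE)^{-1}\|=\max_s\frac{s}{\sigma+s^2}=O(1+\delta/\sigma).\tag{6}$$

It remains to note that $(1+\delta/\sigma)(\delta^2+\sigma\delta)\le2\delta(\sigma+\delta^2/\sigma)$. □

Thus the error is $O(\delta\omega(\delta))$ whenever $\sigma$ has the same order as $\delta$. Taking all $\theta_\nu=0$ gives this estimate for the Euclidean projection onto $X$.

For $\sigma=0$, the error depends on

$$\kappa(x;J):=\operatorname{dist}\big(\bar y,\ y+\ker D^T\big),$$

the distance from $\bar y$ to the affine tangent space of $\{g_J=0\}$ at $y$.

**Proposition 3.3** *The following statements hold for $x\to\bar x$, uniformly in $J\in\mathcal B(x)$:*

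*(a) $u-V_0(x;J)d=O\big(\kappa(x;J)+\delta\omega(\delta)\big)$;*

*(b) if all $g_i$ are real analytic near $\bar y$, then $\kappa(x;J)=o(\delta)$.*

**Proof.** (a) Write $u=u_0+u_1$ with $u_0\in\ker D^T$ and $u_1\in\operatorname{range}D$, so that $\|u_1\|=\kappa(x;J)$. We have $P_0D=0$ and $P_0Cu_0=u_0$. Multiplying the first equation of (5) by $P_0$ therefore yields $u-V_0d=(I-P_0C)u_1+P_0r$. Now use (4).

(b) Fix a nonempty set $J\subseteq I_0(\bar x)$ and $\varepsilon>0$. Let $\Pi(y)$ be the orthogonal projector onto the range of $\nabla g_J(y)$. Let $Z$ be the set of points $y$ in a small ball around $\bar y$ such that

$$g_J(y)=0,\qquad\det\big(\nabla g_J(y)^T\nabla g_J(y)\big)>0,\qquad\|\Pi(y)(y-\bar y)\|^2>\varepsilon^2\|y-\bar y\|^2 .$$

The last inequality becomes analytic after multiplication by the determinant. Thus $Z$ is semianalytic, and $\bar y\notin Z$.

Suppose that $\bar y$ lies in the closure of $Z$. The curve selection lemma [18] then provides an analytic curve $\gamma$ with $\gamma(0)=\bar y$ and $\gamma(t)\in Z$ for small $t>0$. Write $\gamma(t)=\bar y+t^qa+O(t^{q+1})$ with $a\ne0$ and $q\ge1$. Then

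$$\gamma(t)-\bar y=\frac tq\gamma'(t)+O(t^{q+1}).$$

Differentiating $g_J(\gamma(t))=0$ gives $\Pi(\gamma(t))\gamma'(t)=0$. Hence $\Pi(\gamma(t))(\gamma(t)-\bar y)=O(t^{q+1})$, which contradicts $\gamma(t)\in Z$.

Therefore $\kappa(x;J)\le\varepsilon\|u\|\le\varepsilon\ell\delta$ for all $x$ near $\bar x$ with $J\in\mathcal B(x)$. There are finitely many sets $J$, and $\kappa(x;\emptyset)=0$. □

## 4 Newton's Method without the Constant Rank Condition

The *stabilized Newton method* stops if $F(x^k)=0$. Otherwise it chooses any $J_k\in\mathcal B(x^k)$ and sets

$$x^{k+1}=x^k-\big(V_{\sigma_k}(x^k;J_k)-I\big)^{-1}F(x^k),\qquad\sigma_k:=\|F(x^k)\|.\tag{7}$$

Since $P_\sigma=(C+\sigma^{-1}DD^T)^{-1}$ for $\sigma>0$, this amounts to solving the linear system

$$\big(C-A+\sigma_k^{-1}DD^T\big)\big(x^{k+1}-y_\alpha(x^k)\big)=AF(x^k).$$

Replacing $\sigma_k$ by zero in (7) gives the method of [12].

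Let $x^*$ be a NoE. We use the notation of Section 3 with $\bar x=\bar y=x^*$, so that $\delta=\|x-x^*\|$. Put $\Lambda:=\mathcal M(x^*)$, $I_*:=I_0(x^*)$ and

$$L(\lambda):=\Theta'(x^*)+\sum_{i=1}^m\lambda_i\nabla^2g_i(x^*),\qquad\mathcal T^J:=\ker\nabla g_J(x^*)^T,$$

where $\Theta'$ is the Jacobian of $\Theta$. Differentiating $\nabla_y\psi(x,x)=\Theta(x)$ shows that

$$C-A\to L(\lambda)\qquad\text{if } x\to x^*\text{ and }\lambda^J(x)\to\lambda.\tag{8}$$

We call a pair $(J,\lambda)$ *admissible* if $\lambda\in\Lambda$, $\operatorname{supp}(\lambda)\subseteq J\subseteq I_*$, and the vectors $\nabla g_i(x^*)$, $i\in J$, are positively independent.

**Assumption 4.1** *For every admissible pair $(J,\lambda)$, the matrix $L(\lambda)$ is nonsingular on $\mathcal T^J$. That is, $v\in\mathcal T^J$ and $L(\lambda)v\perp\mathcal T^J$ imply $v=0$.*

The second-order condition of [12, Assumption 4.1] at $x^*$ reads

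$$v^T\Big(\Theta'(x^*)+\sum_{i\in J}\lambda_i\nabla^2g_i(x^*)\Big)v\ne0\qquad\forall J\in\mathcal B(x^*),\ \lambda\in\Lambda,\ v\in\mathcal T^J\setminus\{0\}.\tag{9}$$

It excludes indefinite quadratic forms, which Assumption 4.1 permits. Although (9) involves only linearly independent gradients, it is the stronger condition, even without the CRCQ.

**Lemma 4.2** *If (9) holds, then $v^TL(\lambda)v\ne0$ for every admissible pair $(J,\lambda)$ and every $v\in\mathcal T^J\setminus\{0\}$. In particular, (9) implies Assumption 4.1.*

**Proof.** By positive independence, the elements of $\Lambda$ with support in $J$ form a bounded polyhedron. Let $\lambda^1,\dots,\lambda^p$ be its vertices. Their supports $J_j$ belong to $\mathcal B(x^*)$, and $v\in\mathcal T^{J_j}$. By (9), each affine function

$$q_j(\mu):=v^T\Big(\Theta'(x^*)+\sum_{i\in J_j}\mu_i\nabla^2g_i(x^*)\Big)v$$

has a constant nonzero sign on the convex set $\Lambda$. Also, $q_j(\lambda^j)=v^TL(\lambda^j)v$.

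If this number is positive for one $j$, then convexity of the $g_i$ gives $v^TL(\lambda^l)v\ge q_j(\lambda^l)>0$ for every $l$. So the numbers $v^TL(\lambda^j)v$ are all positive or all negative. The number $v^TL(\lambda)v$ is a convex combination of them. □

We turn to the nonsingularity of the Newton matrices.

**Lemma 4.3** *Under Assumption 4.1, there are $\varepsilon,c>0$ such that $V_\sigma(x;J)-I$ has an inverse of norm at most $c$ whenever $J\in\mathcal B(x)$, $\sigma>0$ and $\sigma+\delta^2/\sigma\le\varepsilon$. Under (9), the same holds for $\sigma=0$ and $\delta\le\varepsilon$.*

**Proof.** Suppose that one of the assertions fails. Then there are points $x^k$, sets $J_k\in\mathcal B(x^k)$, numbers $\sigma_k$ and unit vectors $v^k$ such that $w^k:=V_{\sigma_k}(x^k;J_k)v^k$ satisfies $w^k-v^k\to0$. In the first case $\sigma_k+\delta_k^2/\sigma_k\to0$, and in the second case $\sigma_k=0$ and $\delta_k\to0$. In both cases $x^k\to x^*$.

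By Lemma 2.4, we may assume that $J_k=J$ and $\lambda^J(x^k)\to\lambda$ with $(J,\lambda)$ admissible. We may also assume $v^k\to v$. By (2) and (4), there are vectors $\eta^k$ with

$$C_kw^k+D_k\eta^k=A_kv^k,\qquad D_k^Tw^k=\sigma_k\eta^k,\qquad\sigma_k\|\eta^k\|^2=O(1).$$

Hence $\sigma_k\eta^k\to0$, so that $v\in\mathcal T^J$. Moreover, $D_k\eta^k\to-L(\lambda)v$ by (8).

In the first case, take any $z\in\mathcal T^J$. Then $D_k^Tz=O(\delta_k)$, and so $z^TD_k\eta^k=O(\delta_k/\sqrt{\sigma_k})\to0$. Thus $L(\lambda)v\perp\mathcal T^J$, contrary to Assumption 4.1.

In the second case, $(w^k)^TD_k\eta^k=0$. Thus $v^TL(\lambda)v=0$, contrary to Lemma 4.2. □

The next lemma shows that the parameter in (7) has the right order.

**Lemma 4.4** *Under Assumptions 2.2 and 4.1, there is a constant $c$ such that*

$$\|x-x^*\|\le c\|F(x)\|\qquad\text{for all } x \text{ near } x^*.\tag{10}$$

**Proof.** For $x\ne x^*$ near $x^*$, choose $J\in\mathcal B(x)$ and take $\sigma=\delta$. Since $F(x)=u-d$, Theorem 3.2 gives $F(x)=(V_\delta(x;J)-I)d+o(\delta)$. The claim follows from Lemma 4.3. □

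We can now prove the main convergence theorem.

**Theorem 4.5** *Let $x^*$ be a NoE at which Assumptions 2.2 and 4.1 hold. Then, for every $x^0$ sufficiently close to $x^*$ and every choice of the sets $J_k$, the method (7) is well defined. It either stops at $x^*$ or converges to $x^*$ superlinearly. If the second derivatives of all $\theta_\nu$ and $g_i$ are Lipschitz continuous near $x^*$, the rate is quadratic.*

**Proof.** Let $x\ne x^*$ be near $x^*$, and let $J\in\mathcal B(x)$. By Lemmas 2.3 and 4.4, the number $\sigma=\|F(x)\|$ satisfies $\delta/c\le\sigma\le(1+\ell)\delta$. Hence $\sigma>0$ and $\sigma+\delta^2/\sigma=O(\delta)$. By Lemma 4.3, the matrix $H:=V_\sigma(x;J)-I$ has a uniformly bounded inverse. By Theorem 3.2, the next iterate $x^+$ satisfies

$$x^+-x^*=-H^{-1}\big(F(x)-Hd\big)=-H^{-1}\big(u-V_\sigma(x;J)d\big)=O(\delta\omega(\delta)).\tag{11}$$

On a small ball around $x^*$ this gives $\|x^+-x^*\|\le\delta/2$. The iterates therefore stay in the ball and converge to $x^*$. Both rates follow from (11) and the properties of $\omega$. □

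By Lemma 4.2, the hypotheses of [12, Theorem 4.5] imply those of Theorem 4.5. We next determine what remains true without stabilization.

**Theorem 4.6** *Let $x^*$ be a NoE at which Assumption 2.2 and (9) hold. For $x$ near $x^*$ and $J\in\mathcal B(x)$, the point $x^+:=x-(V_0(x;J)-I)^{-1}F(x)$ is well defined, and*

$$\kappa(x;J)\le\|x^+-x^*\|\le c\big(\kappa(x;J)+\delta\omega(\delta)\big)\tag{12}$$

*for some constant $c$. Thus $\|x^+-x^*\|=o(\delta)$ if and only if $\kappa(x;J)=o(\delta)$. In particular, if all $g_i$ are real analytic near $x^*$, then the unmodified method of [12] converges locally superlinearly to $x^*$.*

**Proof.** The upper bound follows as in (11), using Proposition 3.3 (a) and the second part of Lemma 4.3. The Newton equation can be written as $x^+=y+V_0(x;J)(x^+-x)$. Since $D^TV_0=0$, we have $x^+\in y+\ker D^T$, which gives the lower bound. The last assertion follows from Proposition 3.3 (b). □

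If Assumption 2.2 fails, the elastic mode of nonlinear programming (see [1]) is available. For $\rho>0$, the *extended game* has one more player, with variable $t\in\mathbb R$ and cost $\rho t$. Its shared constraints are $g_i(x)-t\le0$, $i=1,\dots,m$, and $-t\le0$; we give the last one the index $0$.

**Corollary 4.7** *Let $x^*$ be a NoE such that the quadratic forms in (9) are positive; no constraint qualification is assumed. Let $\rho>\sum_i\lambda_i$ for every vertex $\lambda$ of $\Lambda$. Then the conclusions of Theorem 4.5 hold for the extended game at $(x^*,0)$.*

**Proof.** The extended game satisfies Assumption 2.1 and Slater's condition. The point $(x^*,0)$ is a NoE. Its multipliers are the pairs $(\lambda_0,\lambda)$ with $\lambda\in\Lambda$ and $\lambda_0=\rho-\sum_{i=1}^m\lambda_i\ge0$.

Consider an admissible pair with index set $\tilde J$, and put $J:=\tilde J\setminus\{0\}$. Write $\lambda=\sum_j\gamma_j\lambda^j+\beta$, where the sum is a convex combination of vertices of $\Lambda$ with positive weights, $\beta\ge0$ and $\nabla g(x^*)\beta=0$. All these vectors have support in $J$.

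Let $(v,\tau)\neq0$ be orthogonal to the constraint gradients indexed by $\tilde J$. If $0\in\tilde J$, then $\tau=0$. Otherwise $\sum_i\lambda_i=\rho$, so $\beta\ne0$. In that case

$$0=\sum_{i\in J}\beta_i\big(\nabla g_i(x^*)^Tv-\tau\big)=-\tau\sum_{i\in J}\beta_i,$$

and again $\tau=0$. Thus $v\in\mathcal T^J\setminus\{0\}$. The quadratic form of the extended game at $(v,0)$ equals $v^TL(\lambda)v\ge\sum_j\gamma_jv^TL(\lambda^j)v>0$. Hence Assumption 4.1 holds. □

## 5 A Least Squares Step under the Error Bound

The error bound (10) is necessary for methods of the above kind. Indeed, suppose that an iteration satisfies $\|x^+-x\|\le c\|F(x)\|$ and $\|x^+-x^*\|\le\frac12\|x-x^*\|$ for all $x$ near $x^*$. The triangle inequality then gives $\|x-x^*\|\le2c\|F(x)\|$. We show that, under Assumption 2.2, the bound (10) is also sufficient for a suitable step.

Let $\sigma:=\|F(x)\|>0$, and let $y,J,\lambda,A,C$ be as in Section 3. Define

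$$K:=\{i\mid g_i(y)\ge-\sqrt\sigma\},\qquad G:=\nabla g_K(y),$$

$$R:=\sigma(\sigma I+GG^T)^{-1},\qquad Q:=\sigma(\sigma I+G^TG)^{-1}.$$

Let $G'[v]$ be the matrix with columns $\nabla^2g_i(y)v$, $i\in K$. The next iterate is the $z$-part of any solution of

$$\begin{aligned}
\min_{z\in\mathbb R^n,\ \mu\ge0}\quad&\|\nabla_y\psi(x,y)-A(z-x)+C(z-y)+G\mu\|^2+\sigma^2\|\mu-\lambda_K\|^2\\
&+\|g_K(y)+G^T(z-y)\|^2+\big\|R\big(G+G'[z-y]\big)Q\big\|_F^2 .
\end{aligned}\tag{13}$$

This convex quadratic program is bounded below and hence solvable. Its last term asks the active gradients at $z$ to have the linear dependencies that they nearly have at $y$. A drop in rank at $x^*$, which the CRCQ forbids, is thereby used to locate $x^*$.

Let $G_*:=\nabla g_{I_*}(x^*)$, and let $G_*'[v]$ have the columns $\nabla^2g_i(x^*)v$, $i\in I_*$. Let $R_*$ and $Q_*$ be the orthogonal projectors onto $\ker G_*^T$ and $\ker G_*$.

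**Lemma 5.1** *If (10) holds, then for $x\ne x^*$ near $x^*$ we have $K=I_*$, $R=R_*+O(\delta)$ and $Q=Q_*+O(\delta)$.*

**Proof.** The numbers $\sigma$ and $\delta$ have the same order, and $g(y)=g(x^*)+O(\delta)$. Hence $K=I_*$ and $G=G_*+O(\delta)$. As in (6), the matrix $W:=(\sigma I+G^TG)^{-1}G^T$ is bounded. Therefore

$$(I-Q)Q_*=W(G-G_*)Q_*=O(\delta),\qquad QG_*^T=\sigma W+Q(G_*-G)^T=O(\delta).$$

Since $I-Q_*$ projects onto the range of $G_*^T$, the second relation gives $Q(I-Q_*)=O(\delta)$. Thus $Q-Q_*=Q(I-Q_*)-(I-Q)Q_*=O(\delta)$. The same argument for $G^T$ gives the estimate for $R$. □

The error bound enters through the following property.

**Lemma 5.2** *Suppose that Assumption 2.2 and (10) hold. Let $\lambda\in\Lambda$, $v\in\mathbb R^n$, a vector $\beta\ge0$ and a number $\gamma\ge0$ satisfy*

$$L(\lambda)v+G_*(\beta-\gamma\lambda_{I_*})=0,\qquad G_*^Tv=0,\qquad R_*G_*'[v]Q_*=0.\tag{14}$$

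*Then $v=0$.*

**Proof.** Consider any $x$, any $\lambda'\ge0$ and any $\lambda''\in\mathcal M(x)$, and let $y=y_\alpha(x)$. Strong convexity of the two Lagrangians gives

$$\begin{aligned}
\psi(x,x)+g(x)^T\lambda''&\ge\psi(x,y)+\tfrac\alpha2\|F(x)\|^2,\\
\psi(x,y)+g(y)^T\lambda'&\ge\psi(x,x)+g(x)^T\lambda'+\big(\Theta(x)+\nabla g(x)\lambda'\big)^TF(x)+\tfrac\alpha2\|F(x)\|^2 .
\end{aligned}$$

Adding these inequalities and using $g(y)^T\lambda'\le0$, we obtain

$$\alpha\|F(x)\|^2\le g(x)^T(\lambda''-\lambda')+\|\Theta(x)+\nabla g(x)\lambda'\|\,\|F(x)\|.\tag{15}$$

Let $b:=G_*'[v]^Tv$, so that $b_i=v^T\nabla^2g_i(x^*)v$. Since $R_*v=v$, the last equation in (14) gives $Q_*b=0$. Hence some $w$ satisfies $G_*^Tw=-b$. For small $t>0$ put

$$x(t):=x^*+tv+\tfrac12t^2w,\qquad\lambda'_{I_*}(t):=(1-t\gamma)\lambda_{I_*}+t\beta\ge0,$$

and let the other components of $\lambda'(t)$ be zero. Taylor's formula and (14) yield

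$$g_{I_*}(x(t))=o(t^2),\qquad\Theta(x(t))+\nabla g(x(t))\lambda'(t)=o(t).$$

By Assumption 2.2 and Lemma 2.4, there are bounded multipliers $\lambda''(t)\in\mathcal M(x(t))$ with support in $I_*$. So (15) gives

$$\alpha\|F(x(t))\|^2\le o(t^2)+o(t)\|F(x(t))\|,$$

that is, $F(x(t))=o(t)$. By (10), $x(t)-x^*=o(t)$, and so $v=0$. □

**Theorem 5.3** *Let $x^*$ be a NoE at which Assumption 2.2 and the error bound (10) hold. Then, for every starting point sufficiently close to $x^*$, the iteration defined by (13) either reaches $x^*$ or converges to it superlinearly. If the second derivatives of all $\theta_\nu$ and $g_i$ are Lipschitz continuous near $x^*$, the rate is quadratic.*

**Proof.** As in the proof of Theorem 4.5, it suffices to show that every solution $(z,\mu)$ of (13) satisfies $e:=z-x^*=O(\delta\omega(\delta))$.

Take $\bar\lambda$ from Lemma 2.4 (c), and evaluate the four residuals in (13) at the feasible point $(x^*,\bar\lambda_K)$. Since $\nabla_y\psi(x,y)=-D\lambda_J$, the first residual is $Ad-Cu-D\xi=-r$, with $r$ from (5). The second and third are $O(\delta^2)$. The fourth is

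$$RG_*Q+O(\delta\omega(\delta))=(R-R_*)G_*(Q-Q_*)+O(\delta\omega(\delta)).$$

By Lemma 5.1, all four residuals are therefore $O(\delta\omega(\delta))$. By optimality, the same is true at $(z,\mu)$. Taking differences, we find that each of

$$(C-A)e+G(\mu-\bar\lambda_K),\qquad\sigma(\mu-\bar\lambda_K),\qquad G^Te,\qquad RG'[e]Q\tag{16}$$

is $O(\delta\omega(\delta))$. Since $G-G_*=O(\sigma)$, the bound on the second expression allows us to replace $G$ by $G_*$ in the first.

Suppose that the desired estimate fails. Then there are points $x^k\to x^*$ with corresponding solutions $(z^k,\mu^k)$ such that $\|e^k\|/(\delta_k\omega(\delta_k))\to\infty$. Passing to a subsequence, we may assume that $e^k/\|e^k\|\to v$. By Lemma 2.4, we may also assume that the multipliers $\lambda^{J_k}(x^k)$ converge to some $\lambda\in\Lambda$.

Divide (16) by $\|e^k\|$ and let $k\to\infty$. The last two expressions give $G_*^Tv=0$ and $R_*G_*'[v]Q_*=0$. Since $G_*\bar\lambda^k_{I_*}=-\Theta(x^*)=G_*\lambda_{I_*}$, the first expression and (8) give

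$$-L(\lambda)v=\lim_{k\to\infty}G_*\frac{\mu^k-\lambda_{I_*}}{\|e^k\|}.$$

The vectors on the right belong to the cone $\{G_*(\beta-\gamma\lambda_{I_*})\mid\beta\ge0,\ \gamma\ge0\}$, which is finitely generated and hence closed. So (14) holds with $\|v\|=1$, contrary to Lemma 5.2. □

## 6 Examples

In each example below, $\alpha=1$, the equilibrium is $x^*=0$, and Slater's condition holds. The first two examples show that stabilization cannot be omitted from Theorem 4.5.

**Example 6.1** Consider two players with costs $\theta_1=\frac12x_1^2$ and $\theta_2=\frac12(x_2-1)^2$. Then $\Theta'=I$, so (9) holds. As in Shapiro's example [20], the feasible set will have infinitely many corners. Let $t_0:=1$, and let $t_{k+1}$ be the positive solution of

$$t_k=t_{k+1}\big(3+t_{k+1}^2-\tfrac12t_k^2\big).$$

Then $t_{k+1}\le\frac25t_k$ and $t_{k+1}/t_k\to\frac13$.

Choose $C^\infty$ functions $\chi_k$ with pairwise disjoint compact supports in $(0,\infty)$ and $\chi_k=1$ near $t_k$. Put

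$$h(t):=\sum_{k\ge1}\varepsilon_k(t-t_k)\chi_k(t),$$

where $\varepsilon_k>0$ is so small that the $k$th term and its first $k+1$ derivatives are bounded by $2^{-k}$. Then $h\in C^\infty$, $|h''|\le1$ and $h(0)=h'(0)=0$. Moreover, $h(t_k)=0$ and $h'(t_k)\ne0$ for $k\ge1$. The constraint functions

$$g_{1,2}(x):=x_2+\tfrac12x_1^2\pm h(x_1)$$

are convex and of class $C^\infty$.

Let $x^k:=(t_k,-\frac12t_k^2)$. Substitution in the KKT conditions shows that $y_\alpha(x^k)=x^{k+1}$, with multipliers

$$\lambda_1=\lambda_2=\tfrac12\big(1+t_{k+1}^2-\tfrac12t_k^2\big)>0.$$

The two constraint gradients at $x^{k+1}$ are linearly independent. Hence $\mathcal B(x^k)=\{\{1,2\}\}$ and $V_0=0$. The unmodified method therefore maps $x^k$ to $x^{k+1}$, and converges only linearly from starting points arbitrarily close to $x^*$. The method (7) converges quadratically by Theorem 4.5.

Since both multipliers are positive, $y_\alpha$ is constant near each $x^k$. So $y_\alpha$ is not semismooth at $x^*$, and Clarke's generalized Jacobian produces the same slow sequence.

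**Example 6.2** Let $x=(w,z)\in\mathbb R^2\times\mathbb R$, $\theta_1=\frac12\|w\|^2$ and $\theta_2=\frac12(z-1)^2$. For an integer $p\ge2$ put

$$\varphi(w):=\|w\|^2+\|w\|^{2p+2},\qquad g_{1,2}(x):=z+\varphi(w)\pm\varepsilon\big(w_2^p-w_1^{p+1}\big).$$

These polynomials are convex for small $\varepsilon>0$, because $\nabla^2\varphi(w)\succeq2(1+\|w\|^{2p})I$. For $t>0$ let

$$w(t):=(t^p,t^{p+1}),\qquad y(t):=\big(w(t),-\varphi(w(t))\big),\qquad x(t):=2y(t)+\big(\nabla\varphi(w(t)),0\big).$$

Then $y_\alpha(x(t))=y(t)$, with multipliers $\lambda_1=\lambda_2=\frac12$ and linearly independent gradients. Thus $J=\{1,2\}$ is the only choice, and $\kappa(x(t);J)$ is the distance from the origin to the tangent line of the curve $y(\cdot)$ at $y(t)$. Projection onto the $w$-plane gives

$$\kappa(x(t);J)\ge\frac{t^{p+1}}{\sqrt{p^2+(p+1)^2t^2}} .$$

Since $\|x(t)\|=O(t^p)$, (12) shows that the unmodified step satisfies $\|x(t)^+\|\ge c\|x(t)\|^{1+1/p}$ for some $c>0$ and small $t$. So the one-step quadratic estimate fails even for polynomial data.

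**Example 6.3** Consider five players with scalar variables and the costs

$$\theta_1=\tfrac12x_1^2-x_1x_3,\quad\theta_2=\tfrac12x_2^2-x_2x_4,\quad\theta_3=x_3(5x_2-3x_4),\quad\theta_4=x_4(5x_1-3x_3),\quad\theta_5=-x_5 .$$

The constraint functions are

$$g_1=x_5+\tfrac12x_1^2,\qquad g_2=x_5+\tfrac12x_2^2,\qquad g_3=-x_3,\qquad g_4=-x_4 .$$

Here $\Lambda=\{(\lambda_1,\lambda_2,0,0)\ge0\mid\lambda_1+\lambda_2=1\}$.

We first verify (10). Suppose that $0\ne x^k\to0$ with $F(x^k)=o(\|x^k\|)$. Let $y^k:=y_\alpha(x^k)$ and $t_k:=\|y^k\|$, so that $t_k/\|x^k\|\to1$. Take bounded $\lambda^k\in\mathcal M(x^k)$. Then $\Theta(y^k)+\nabla g(y^k)\lambda^k=o(t_k)$. We may assume that $y^k/t_k\to v$ and $\lambda^k\to\lambda\in\Lambda$. One of $g_1,g_2$ is active at $y^k$, so $v_5=0$. The first four stationarity equations give

$$v_3=(1+\lambda_1)v_1\ge0,\qquad v_4=(1+\lambda_2)v_2\ge0,$$

$$\lambda_3^k/t_k\to(2-3\lambda_2)v_2\ge0,\qquad\lambda_4^k/t_k\to(2-3\lambda_1)v_1\ge0 .$$

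If $v_1,v_2>0$, then $g_3$ and $g_4$ are inactive at $y^k$ for large $k$. This forces $\lambda_1=\lambda_2=\frac23$, which is impossible. If $v_1>0=v_2$, then $g_2(y^k)<g_1(y^k)\le0$ for large $k$. Hence $\lambda_1=1$, contradicting $(2-3\lambda_1)v_1\ge0$. The case $v_2>0=v_1$ is symmetric, and $v_1=v_2=0$ contradicts $\|v\|=1$. Thus (10) holds, and Theorem 5.3 gives quadratic convergence.

A multiplier $\bar\lambda\in\Lambda$ is *noncritical* if and only if, for $(x,\lambda)$ near $(x^*,\bar\lambda)$,

$$\|x-x^*\|+\operatorname{dist}(\lambda,\Lambda)=O\big(\|\Theta(x)+\nabla g(x)\lambda\|+\|\min\{\lambda,-g(x)\}\|\big);$$

see [15, Section 1.3]. Let $\bar\lambda\in\Lambda$. By symmetry we may assume $\bar\lambda_1\le\frac12$. For $t>0$ take

$$x=t\,(1,\,0,\,1+\bar\lambda_1,\,0,\,0),\qquad\lambda=\big(\bar\lambda_1,\,\bar\lambda_2,\,0,\,(2-3\bar\lambda_1)t\big).$$

The residual on the right equals $t^2/2$, while $\|x-x^*\|\ge t$. Hence every multiplier of this game is critical.

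## 7 Final Remarks

The constant rank condition is not needed for fast local convergence in the fixed point approach to normalized equilibria. Convexity of the constraints controls the multipliers, and one stabilizing term compensates for the loss of rank. Provided that the subproblems have multipliers, a linear system per iteration suffices under Assumption 4.1, and a sign-constrained least squares problem suffices under the error bound (10).

Our analysis is local, concerns isolated equilibria, and assumes that $y_\alpha$ and its multipliers are computed exactly. We have not tested the methods numerically. Natural next steps are to allow inexact subproblem solutions and to combine the new steps with the globalization in [7].
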